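# A Short Proof of the Consistency of Lasso Regression with Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wang, Zhang and Zhao established finite-sample $l_\infty$ and sign consistency for the Lasso whose predictors are the Itô or Stratonovich signature of a Brownian motion or an Ornstein–Uhlenbeck process. This note gives a short, self-contained proof with their penalty threshold, error bounds and probability bounds. The sampling error of the correlation matrix is treated as additional noise, so only a population matrix is inverted. This removes the need for a sample irrepresentable condition, for perturbation bounds on inverses, and for any earlier theorem about the Lasso.

**Keywords:** Signature, Lasso, Support recovery, Irrepresentable condition

## 1 Introduction

**Background and Problem Statement.** The signature of a path is the family of its iterated integrals. A common way to learn a function of a path is to run the Lasso on the truncated signature, and one wants to know when this selects the right components. Guo, Wang, Zhang and Zhao (2025), cited below as GWZZ, answer this for Brownian motion and the Ornstein–Uhlenbeck (OU) process. Their main result is a finite-sample guarantee in two parts. Theorem 7 covers the Itô signature of Brownian motion, and Theorem 8 covers the other three combinations of process and integral. Both rest on their Theorem C.1 for general predictors.

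Their proof uses four lemmas to show that the sample correlation matrix inherits an irrepresentable condition and an eigenvalue bound. It then invokes Wainwright (2009, Theorem 1), which contains all the analysis of the Lasso. We know of no other proof of these theorems. Horvath et al. (2026, Theorem 3) treat more general diffusions and a growing truncation order, but their statement is asymptotic and uses deterministic penalty weights.

**Main Results and Contribution.** We prove all three theorems from one deterministic lemma and elementary tail bounds. The saving comes from never checking the hypotheses of a fixed-design theorem. If the Lasso is restricted to the true support, the sampling error of the design enters its optimality equation as a small multiple of the quantity being bounded, and can be absorbed.

| Ingredient in GWZZ | In this note |
|---|---|
| Perturbation of matrix inverses (Lemma E.2) | Not needed |
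| Sample irrepresentable condition (Lemma E.5) | Not needed |
| Covariance-to-correlation estimate (Lemma E.1) | One line, (13) |
| Sample eigenvalue bound (Lemma E.4) | One line, (10) |
| Tail bound cited from Ravikumar et al. (2011) | Chebyshev's inequality |
| Lasso theorem cited from Wainwright (2009) | Lemma 1 and two Gaussian tail bounds |
| Fourth moments (Lemma E.3) | One induction for all four cases |

The tools have precedents. Solving the restricted problem and checking its optimality is the witness method of Wainwright (2009); see also Fuchs (2004) and Tropp (2006). The closest earlier idea is that of van de Geer and Bühlmann (2009, Section 11.2), who replace the Gram matrix in the optimality conditions by an approximating matrix. Ravikumar et al. (2011) and Lin, Drton and Shojaie (2016) expand witness arguments around a population matrix in graphical models. The proofs of Propositions 1 and 2 condense arguments of GWZZ. Our contribution is a combination of these ideas that handles sample standardization and recovers the bounds of GWZZ in a few steps.

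**Notation.** For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_2$ is the spectral norm. Symmetric matrices satisfy $\|M\|_2\le\|M\|_\infty$. We write $\Lambda_{\min}$ for the least eigenvalue, $\preceq$ for the positive semidefinite order, and $x_+=\max\{x,0\}$. As in GWZZ, correlations are uncentered.

**Outline.** Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof. Appendix B comments on the scaling and the constants, and is not used in the proof.

## 2 Background

### 2.1 Definition of Signature

Let $W$ be a standard $d$-dimensional Brownian motion and $\Gamma$ a constant matrix. Put

$$\mathbf X_t=\Gamma Y_t,\qquad dY^i_t=-\kappa_iY^i_t\,dt+dW^i_t,\qquad Y_0=0.$$

Then $\mathbf X$ is a Brownian motion if all $\kappa_i=0$, and an OU process if all $\kappa_i>0$. Write $Q=\Gamma\Gamma^\top$ and $\rho_{ij}=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$.

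Signature components are indexed by words $I$ in the letters $1,\dots,d$:

$$S^{\emptyset}_t=1,\qquad S^{Ii}_t=\int_0^tS^I_s\,dX^i_s.$$

The integrals are either all Itô or all Stratonovich. The *order* of a component is the length of its word. The predictors $S_1,\dots,S_p$, with $p\ge2$, are the components at time $T$ up to a fixed order.

### 2.2 Feature Selection Using Lasso Regression

Let $\Sigma_{ij}=\mathbb E[S_iS_j]$ and $\Delta_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Let $\sigma_{\min}^2>0$ and $\sigma_{\max}^2$ be the extreme diagonal entries of $\Sigma$. We observe $N$ independent copies $(S_{n1},\dots,S_{np})$ of the predictors, together with

$$y_n=\sum_j\beta_jS_{nj}+\varepsilon_n.$$

The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the predictors. Let $A\neq\emptyset$ be the support of $\beta$, and $B$ its complement.

With $s_j^2=N^{-1}\sum_nS_{nj}^2$, set $\tilde S_{nj}=S_{nj}/s_j$ and $\tilde\beta_j=s_j\beta_j$. Then $y=\tilde S\tilde\beta+\varepsilon$, and $\hat\Delta=\tilde S^\top\tilde S/N$ is the sample correlation matrix. The Lasso with penalty $\lambda=\lambda_N$ minimizes

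$$F(b)=\frac1{2N}\|y-\tilde Sb\|_2^2+\lambda\|b\|_1. \tag{1}$$

GWZZ display the objective without the factor $1/(2N)$. Their proof uses the scaling (1) through Wainwright's theorem, and their statement is false for the unscaled objective (Remark 1).

### 2.3 Consistency and the Irrepresentable Condition

**Definition 1.** The Lasso is *consistent within $h$* on a given sample if:

- (a) $F$ has a unique minimizer $\hat\beta$, its support lies in $A$, and $\|\hat\beta-\tilde\beta\|_\infty\le h$;
- (b) $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\tilde\beta)$ whenever $\min_{j\in A}|\tilde\beta_j|>h$.

Clearly (a) implies (b).

**Definition 2.** Numbers $(\alpha,\zeta,\gamma,C)$ with $0<\gamma\le1$ are *admissible* if

$$0<C\le\Lambda_{\min}(\Delta_{AA}),\quad \|\Delta_{BA}\|_\infty\le\alpha,\quad \|\Delta_{AA}^{-1}\|_\infty\le\zeta,\quad \|\Delta_{BA}\Delta_{AA}^{-1}\|_\infty\le1-\gamma.$$

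The last inequality is irrepresentable condition II of GWZZ. Since $\Delta_{AA}$ is symmetric with unit diagonal, admissibility implies

$$1/\zeta\le\Lambda_{\min}(\Delta_{AA})\le1. \tag{2}$$

## 3 Theoretical Results

### 3.1 Correlation Structure of Signature

**Proposition 1.** *For either process and either integral:*

- *(i) all signature components have finite moments of every order;*
- *(ii) components of odd order are uncorrelated with those of even order, so $\Delta=\operatorname{diag}\{\Psi_{\rm odd},\Psi_{\rm even}\}$.*

*For the Itô signature of Brownian motion, moreover:*

- *(iii) components of different orders are uncorrelated, and $\Delta_{IJ}=\prod_{a=1}^k\rho_{i_aj_a}$ for $I=i_1\cdots i_k$ and $J=j_1\cdots j_k$.*

Let $q$ be the largest number of true predictors of any one order. Let $\rho=\max_{i\ne j}|\rho_{ij}|$, with $\rho=0$ if $d=1$. The next result contains the sufficient condition in Theorem 5 of GWZZ, a blockwise form of Zhao and Yu (2006, Corollary 2).

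**Proposition 2.** *For the Itô signature of Brownian motion, suppose $\rho<1/(2q-1)$, and put $D=1-(q-1)\rho$. Then the following numbers are admissible:*

$$\alpha=q\rho,\qquad \zeta=\frac1D,\qquad \gamma=\frac{1-(2q-1)\rho}{D},\qquad C=\frac D{\sqrt q}. \tag{3}$$

### 3.2 Consistency in Finite Sample

Given admissible numbers, the penalty condition and the error bound of GWZZ are

$$\lambda>\frac{4\sigma}{\gamma}\sqrt{\frac{2\ln p}{N}}, \tag{4}$$

$$h(\lambda)=\lambda\left[\frac{\zeta(2+2\alpha\zeta+\gamma)}{2+2\alpha\zeta}+4\sigma\sqrt{\frac2C}\right]. \tag{5}$$

Their probability bound is

$$P_{\min}=\left(1-\frac{8p^4\sigma_{\max}^4(\sigma_{\min}^4+c_1)}{N\xi^2\sigma_{\min}^4}\right)_+\left(1-4e^{-c_2N\lambda^2}\right)_+. \tag{6}$$

The positive parts record that nothing is claimed when a factor is negative. Here

$$\xi=\min\left\{g_\Sigma^{-1}\Big(\frac{\gamma}{\zeta(2+2\alpha\zeta+\gamma)}\Big),\ g_\Sigma^{-1}\Big(\frac{C}{2\sqrt p}\Big)\right\}, \tag{7}$$

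and $g_\Sigma:[0,\sigma_{\min}^2)\to[0,\infty)$ is the increasing bijection

$$g_\Sigma(x)=\frac{2x\sigma_{\min}^2(p-1)\rho}{(\sigma_{\min}^2-x)(2\sigma_{\min}^2-x)}+\frac{(p-1)x}{\sigma_{\min}^2-x}.$$

Our proof works with any value $\rho\ge0$ in $g_\Sigma$. GWZZ assert their bound for some positive constants $c_1,c_2$. We take

$$c_1=\max_j\mathbb E S_j^4,\qquad c_2=\begin{cases}7\gamma^2/(288\sigma^2)&\text{if }\sigma\ge\gamma/12,\\ 8/\log_4(4p)&\text{otherwise.}\end{cases} \tag{8}$$

Neither depends on $N$ or $\lambda$. Remark 2 discusses the dependence on $p$ in the second case.

**Theorem 1** (GWZZ, Theorem 7). *Take the Itô signature of a Brownian motion with $\rho<1/(2q-1)$, and use the numbers (3). If (4) holds, then with probability at least $P_{\min}$ the Lasso is consistent within*

$$\lambda\left[\frac{3-(2q-3)\rho}{(1-(q-1)\rho)(2+2\rho)}+4\sigma\sqrt{\frac{2q^{1/2}}{1-(q-1)\rho}}\right]. \tag{9}$$

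**Theorem 2** (GWZZ, Theorem 8). *Take the Stratonovich signature of a Brownian motion, or either signature of an OU process. Suppose $\Psi_{\rm odd}$ and $\Psi_{\rm even}$ satisfy irrepresentable condition II. With $\Psi$ ranging over these two blocks, put*

$$\alpha=\max_\Psi\|\Psi_{BA}\|_\infty,\qquad \zeta=\max_\Psi\|\Psi_{AA}^{-1}\|_\infty,$$

$$\gamma=1-\max_\Psi\|\Psi_{BA}\Psi_{AA}^{-1}\|_\infty,\qquad C=\min_\Psi\Lambda_{\min}(\Psi_{AA}),$$

*omitting a block that has no true predictor. If (4) holds, then with probability at least $P_{\min}$ the Lasso is consistent within $h(\lambda)$.*

**Theorem 3** (GWZZ, Theorem C.1). *Let $S_1,\dots,S_p$ be any predictors with finite fourth moments, and let $(\alpha,\zeta,\gamma,C)$ be admissible. If (4) holds, then with probability at least $P_{\min}$ the Lasso is consistent within $h(\lambda)$.*

In all three theorems the proof gives slightly more: the fraction in (6) may be replaced by the strictly smaller quantity $18p(p+1)c_1/(N\xi^2)$. In particular, the probability exceeds $P_{\min}$ whenever $P_{\min}>0$. The full column rank assumed for Theorem C.1 is not needed.

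## 4 Conclusion

The signature enters the argument only through its fourth moments and the block structure of its correlation matrix. Given these, the population irrepresentable condition can be applied directly in the optimality equation of the Lasso, with no need to transfer it to the sample.

## Appendix A. Lemmas and Proofs

### A.1 Lemmas

Fix admissible numbers, $\lambda>0$ and $0<\eta\le\gamma/6$. Put

$$E=\hat\Delta-\Delta,\qquad w=\tilde S^\top\varepsilon/N.$$

If $\|E\|_\infty\le\eta/\zeta$, then $\|E_{AA}\|_2\le\eta\,\Lambda_{\min}(\Delta_{AA})$ by (2), and hence

$$(1-\eta)\Delta_{AA}\preceq\hat\Delta_{AA}\preceq(1+\eta)\Delta_{AA}. \tag{10}$$

**Lemma 1.** *The Lasso is consistent within $(1+2\eta)\zeta\lambda+t$ on every sample for which*

$$\|E\|_\infty\le\eta/\zeta,\qquad \|w\|_\infty\le\gamma\lambda/3,\qquad \|\Delta_{AA}^{-1}w_A\|_\infty\le t. \tag{11}$$

*Proof.* Let $b$ minimize $F$ among vectors supported in $A$. It exists because $F$ is continuous and coercive. Put $u=b-\tilde\beta$ and $z=\tilde S^\top(y-\tilde Sb)/N=w-\hat\Delta u$. By optimality, $z_A$ is a subgradient of $\lambda\|\cdot\|_1$ at $b_A$, so $\|z_A\|_\infty\le\lambda$. Rewrite the formula for $z$ as

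$$\Delta u=w-z-Eu. \tag{12}$$

Let $m=\|(\Delta u)_A\|_\infty$. Since $u_B=0$, we have $u_A=\Delta_{AA}^{-1}(\Delta u)_A$. Thus $\|u\|_\infty\le\zeta m$, and

$$\|Eu\|_\infty\le\eta m,\qquad \|(\Delta u)_B\|_\infty\le(1-\gamma)m.$$

The rows of (12) in $A$ give $(1-\eta)m\le(1+\gamma/3)\lambda$, so $m\le2\lambda$. Multiplying the same rows by $\Delta_{AA}^{-1}$ gives

$$\|u\|_\infty\le t+\zeta(\lambda+\eta m)\le t+(1+2\eta)\zeta\lambda.$$

Since $\eta\le\gamma/6$, we have $1-\gamma+\eta\le(1-2\gamma/3)(1-\eta)$. The rows of (12) in $B$ therefore give

$$\|z_B\|_\infty\le\frac{\gamma\lambda}3+(1-\gamma+\eta)m\le\frac{\gamma\lambda}3+\Big(1-\frac{2\gamma}3\Big)\Big(1+\frac\gamma3\Big)\lambda=\Big(1-\frac{2\gamma^2}9\Big)\lambda<\lambda.$$

For any $v\ne0$, expanding the square and using the subgradient inequality on $A$ yields

$$F(b+v)-F(b)\ge\tfrac12v^\top\hat\Delta v+(\lambda-\|z_B\|_\infty)\|v_B\|_1.$$

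Both terms are nonnegative. The second is positive if $v_B\ne0$, and otherwise the first is positive by (10). So $b$ is the unique minimizer of $F$. $\square$

**Lemma 2.** *If $c_1=\max_j\mathbb ES_j^4<\infty$ and $t>0$, then (11) holds with probability at least $(1-\pi_1)_+(1-\pi_2)_+$, where*

$$\pi_1=\frac{2p(p+1)(p-1)^2\zeta^2c_1}{N\eta^2\sigma_{\min}^4},\qquad \pi_2=2p\exp\Big(-\frac{N\gamma^2\lambda^2}{18\sigma^2}\Big)+2p\exp\Big(-\frac{NCt^2}{2(1+\eta)\sigma^2}\Big).$$

*Proof.* Let $G_{ij}=N^{-1}\sum_nS_{ni}S_{nj}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Its mean is $\Delta_{ij}$, and by Cauchy–Schwarz its variance is at most $c_1/(N\sigma_{\min}^4)$. Put $\tau=\eta/(2(p-1)\zeta)<1$. Chebyshev's inequality, applied to the $p(p+1)/2$ entries with $i\le j$, shows that $\max_{i,j}|G_{ij}-\Delta_{ij}|\le\tau$ with probability at least $1-\pi_1$.

On this event every $G_{jj}$ lies in $[1-\tau,1+\tau]$, so the standardization is well defined. Since $G_{ij}=\hat\Delta_{ij}\sqrt{G_{ii}G_{jj}}$ and $|\hat\Delta_{ij}|\le1$,

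$$|\hat\Delta_{ij}-G_{ij}|\le\big|1-\sqrt{G_{ii}G_{jj}}\big|\le\tau. \tag{13}$$

Thus $|E_{ij}|\le2\tau$. As $E$ has zero diagonal, $\|E\|_\infty\le2(p-1)\tau=\eta/\zeta$.

Now condition on any design in this event. Then $w\sim\mathcal N(0,\sigma^2\hat\Delta/N)$, so each $w_j$ has variance $\sigma^2/N$. By (10), the covariance of $\Delta_{AA}^{-1}w_A$ is $\preceq(1+\eta)\sigma^2\Delta_{AA}^{-1}/N$, so its coordinates have variance at most $(1+\eta)\sigma^2/(NC)$. A standard normal variable $Z$ satisfies $\mathbb P(|Z|>x)\le2e^{-x^2/2}$. By a union bound, the conditional probability that either of the last two inequalities in (11) fails is at most $\pi_2$. $\square$

### A.2 Proofs

*Proof of Proposition 1.* (i) Let $\mathcal H$ consist of the continuous adapted processes $H$ with $\sup_{t\le T}\mathbb E|H_t|^r<\infty$ for all $r\ge2$. It contains the constants and the Gaussian processes $Y^i$. It is closed under sums, products (Hölder) and integration in time (Jensen). It is also closed under integration against $W^i$, by the Burkholder–Davis–Gundy inequality

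$$\mathbb E\Big|\int_0^tH_s\,dW^i_s\Big|^r\le K_r\,\mathbb E\Big(\int_0^tH_s^2\,ds\Big)^{r/2},$$

where $K_r$ depends only on $r$ (Karatzas and Shreve 1991, Theorem 3.3.28). Hence $\mathcal H$ is closed under Itô integration against $X^i$, and it contains the Itô signature. It contains the Stratonovich signature by induction on the order, because $S^i=X^i$ and, in Itô form,

$$S^{Iij}_t=\int_0^tS^{Ii}_s\,dX^j_s+\tfrac12Q_{ij}\int_0^tS^I_s\,ds.$$

(ii) Replacing $W$ by $-W$ preserves its law and multiplies each component of order $k$ by $(-1)^k$. So the product of an odd-order and an even-order component has mean zero.

(iii) Components of positive order have mean zero, and the Itô isometry gives

$$\mathbb E[S_t^{Ii}S_t^{Jj}]=Q_{ij}\int_0^t\mathbb E[S_s^IS_s^J]\,ds.$$

Iterate until one word is empty. Then $\mathbb E[S_t^IS_t^J]$ is zero for words of different lengths, and equals $\frac{t^k}{k!}\prod_aQ_{i_aj_a}$ for two words of length $k$. Normalizing gives the claim. $\square$

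*Proof of Proposition 2.* The hypothesis says $D>q\rho$. By Proposition 1(iii), each row of $\Delta$ has at most $q$ nonzero entries in the columns $A$, and off-diagonal entries have modulus at most $\rho$. So $\|\Delta_{BA}\|_\infty\le q\rho$.

For $x\in\mathbb R^A$, the row at which $|x_j|$ is largest gives $\|\Delta_{AA}x\|_\infty\ge D\|x\|_\infty$. Hence $\Delta_{AA}$ is invertible, $\|\Delta_{AA}^{-1}\|_\infty\le1/D$, and $\|\Delta_{BA}\Delta_{AA}^{-1}\|_\infty\le q\rho/D=1-\gamma$. As in (2), $\Lambda_{\min}(\Delta_{AA})\ge D\ge C$. $\square$

*Proof of Theorem 3.* Apply Lemmas 1 and 2 with

$$\eta=\frac{\gamma}{6(1+\alpha\zeta)},\qquad t=4\sigma\lambda\sqrt{2/C}.$$

Only a comparison of constants remains. Since $2\eta\le\gamma/(2+2\alpha\zeta)$, the error bound of Lemma 1 is at most $h(\lambda)$.

By (7), $(p-1)\xi/\sigma_{\min}^2\le g_\Sigma(\xi)\le3\eta/\zeta$. Since $p\ge2$, it follows that

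$$\pi_1\le\frac{18p(p+1)c_1}{N\xi^2}<\frac{8p^4c_1}{N\xi^2},$$

which is less than the fraction in (6).

Put $x=N\lambda^2$ and $a=\gamma^2/(18\sigma^2)$. Then $\pi_2\le4pe^{-\min\{a,8\}x}$.

- If $\sigma\ge\gamma/12$, then $a\le8$, and (4) reads $\ln p<9ax/16$. So $\pi_2\le4e^{-7ax/16}=4e^{-c_2x}$.
- Otherwise $a>8$. With $\theta=1/\log_4(4p)\in(0,1)$, we get $\min\{1,\pi_2\}\le(4pe^{-8x})^\theta=4e^{-c_2x}$. $\square$

*Proof of Theorem 1.* By Propositions 1(i) and 2, Theorem 3 applies with the numbers (3). For these,

$$2+2\alpha\zeta=\frac{2+2\rho}D,\qquad 2+2\alpha\zeta+\gamma=\frac{3-(2q-3)\rho}D,$$

so (5) equals (9). The arguments of $g_\Sigma^{-1}$ in (7) become $\frac{(1-(2q-1)\rho)D}{3-(2q-3)\rho}$ and $\frac{D}{2\sqrt{pq}}$, as in GWZZ. $\square$

*Proof of Theorem 2.* By Proposition 1(ii), the matrices $\Delta_{AA}$, $\Delta_{BA}$, $\Delta_{AA}^{-1}$ and $\Delta_{BA}\Delta_{AA}^{-1}$ split into an odd and an even block. Their $\infty$-norms are maxima over the blocks, and $\Lambda_{\min}(\Delta_{AA})$ is a minimum over the blocks. So the stated numbers are admissible, and Theorem 3 applies by Proposition 1(i). $\square$

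## Appendix B. Technical Details on the Statement

**Remark 1 (Scaling).** Take a standard Brownian motion, truncate at order one, and let the intercept be the only true predictor. For $\lambda=1$, condition (4) eventually holds and $P_{\min}\to1$. Suppose a minimizer of the unscaled objective $\|y-\tilde Sb\|_2^2+\|b\|_1$ is supported on the intercept. Its residual is $\varepsilon$ plus a constant vector, and its inner product with each column has modulus at most $1/2$. For a first-order column $x$ with average $\bar x$, this forces $|(x-\bar x\mathbf 1)^\top\varepsilon|\le1$. Given $x$, that Gaussian variable has variance $N\sigma^2(1-\bar x^2)\to\infty$, so the event has probability tending to zero. The theorems therefore fail for the unscaled objective.

**Remark 2 (The constant $c_2$ for small $\sigma$).** GWZZ do not claim that $c_2$ is independent of $p$. In Theorem 1 this can still be arranged for every $\sigma$. Apply the lemmas with $C=1/\zeta$, $\eta=\gamma^2/32$ and $t=\zeta\lambda(\gamma/4+\gamma^2/16)$. Since $\alpha\zeta=1-\gamma$, the error is at most $\zeta\lambda(1+\gamma/4+\gamma^2/8)$, which is below the first term of (5). Both exponents in $\pi_2$ have modulus at least $(1+\gamma/4)N\lambda^2\gamma^2/(32\sigma^2)$, while $\pi_1$ grows by a factor of at most $29/\gamma^2$. By (4), Theorem 1 thus also holds with

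$$c_1=29\gamma^{-2}\max_j\mathbb ES_j^4,\qquad c_2=\gamma^3/(128\sigma^2).$$

In Theorem 3 some dependence on $p$ is unavoidable. Let $A$ consist of $k$ independent pairs of standard normal variables, each pair having correlation $199/200$ and coefficients $(1,-1)$. Add one false predictor $(S_1+\sqrt3Z)/2$, with $Z$ an independent standard normal variable. Take $\sigma=1/160$ and $\lambda=9\sigma\sqrt{2\ln p/N}$, where $p=2k+1$. Then $\alpha=399/400$, $\gamma=1/2$, $\zeta=1/C=200$ and $h(\lambda)<201\lambda$.

When the signs are recovered, $\hat\beta_A-\tilde\beta_A=\hat\Delta_{AA}^{-1}(w_A-\lambda\operatorname{sign}\beta_A)$. Divide the right side by $\lambda$ and keep the first coordinate of each pair. As $N\to\infty$, these converge in law to $k$ independent normal variables with mean $-200$ and variance above $(10/9)^2/(2\ln p)$. The probability that they all exceed $-201$ tends to zero as $k\to\infty$. If $c_2$ were independent of $p$, then $P_{\min}$ would tend to one in the same iterated limit.
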